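\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\A}{\mathcal A}
\newcommand{\jc}{\mathcal J}
\newcommand{\fc}{\mathcal F}
\newcommand{\kc}{\mathcal K}
\newcommand{\en}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}

\begin{document}

\title{A short proof of the variational principle for quadratic
Multi-Population Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of De Pascale and Nenna: the non-convex
Eulerian functional of a quadratic Mean Field Game with $N$ populations on
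$\R^d$ has a minimizer, and every minimizer yields a weak solution of the game.
As in their work, the interaction potentials are nonnegative, lower
semi-continuous, and have bounded continuous convolution with every density of
finite Fisher information. The final costs need only be bounded and continuous,
and the initial densities need only have finite entropy and second moment. The
proof approximates the cost of each population from below by smooth costs and
completes a square. It uses neither Fenchel--Rockafellar duality nor a
Lagrangian formulation.
\end{abstract}

\noindent\textbf{Keywords.} Mean field games, non-local interactions, monotone
approximation, Hopf--Cole transform.

\section{Introduction}

This paper is about the variational structure of second-order Mean Field Games
in which $N$ populations interact in pairs through possibly singular potentials
$V^{i,j}$. Let $W^{i,j}$ be the even part of $V^{i,j}+V^{j,i}$. The equilibria
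are described by the following system on $D:=[0,T]\times\R^d$, where
$i=1,\dots,N$:
\begin{equation}\label{mfg}
\boxed{\left\{\begin{array}{l}
-\partial_t u^i-\frac12\Delta u^i+\frac12|\nabla u^i|^2
   =\sum_{j\ne i}W^{i,j}*\rho^j_t,\\[3pt]
\partial_t\rho^i-\frac12\Delta\rho^i-\Div(\rho^i\nabla u^i)=0,\\[3pt]
\rho^i(0)=\rho^i_0,\quad u^i(T)=g^i.
\end{array}\right.}
\end{equation}
Lasry and Lions \cite{LL} observed that systems of this kind are optimality
conditions. For \eqref{mfg} the relevant \emph{Eulerian} problem, studied by
De Pascale and Nenna \cite{DPN}, is
\begin{equation}\label{variational}
\boxed{\inf\Big\{\jc(\rho^1,v^1;\dots;\rho^N,v^N)\ :\
\partial_t\rho^i-\tfrac12\Delta\rho^i+\Div(\rho^iv^i)=0,\
\rho^i(0)=\rho_0^i\Big\}}
\end{equation}
with
\[
\jc:=\sum_i\Big(\int_D\frac{|v^i|^2}{2}\dd\rho^i_t\dd t
+\int g^i\dd\rho^i_T\Big)
+\sum_{i<j}\int_D W^{i,j}*\rho^j_t\dd\rho^i_t\dd t .
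\]
Our standing assumptions are these.
\begin{enumerate}
\item[(H1)] Each $\rho^i_0$ is a probability density with finite second moment
and finite entropy $\en(\rho_0^i):=\int\rho^i_0\log\rho^i_0\dd x$.
\item[(H2)] Each $g^i$ belongs to $\C_b(\R^d)$.
\item[(H3)] Each $V^{i,j}:\R^d\to[0,+\infty]$ is lower semi-continuous, and
$V^{i,j}*\rho\in\C_b(\R^d)$ for every probability density $\rho$ with
$\sqrt\rho\in H^1(\R^d)$.
\end{enumerate}

\begin{rmk}
All three conditions are part of the setting of \cite{DPN}, where moreover
$\rho_0^i$ is Lipschitz, $g^i$ is $\C^2$, and both vanish at infinity. The
functional $\jc$ is the one of \cite{DPN}: their sum over ordered pairs of
populations depends only on the even part of $V^{i,j}+V^{j,i}$. They write the
system with $V^{i,j}+V^{j,i}$ itself, which is thus tacitly taken to be even.
\end{rmk}

The main result of \cite{DPN} (Theorems 2.8 and 3.4 there) says that
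\eqref{variational} has a minimizer, and that every minimizer, together with the
maximizers $u^i$ of $N$ dual problems, solves \eqref{mfg} with
$v^i=-\nabla u^i$. We prove it under (H1)--(H3), in Theorems \ref{main} and
\ref{existence}.

The proof in \cite{DPN} computes two convex conjugates, solves the
Hamilton--Jacobi equation, and then cuts off, mollifies and corrects the solution
to obtain smooth subsolutions. It also solves a Fokker--Planck equation with a
merely bounded drift. Existence comes from an entropy minimization on path space
and from the equivalence of the two problems, which is proved in \cite{BCDN} by
time discretization and $\Gamma$-convergence.

We regularize the cost instead of the solution, and we do so from below. For a
smooth cost, the value function $u_n$ is given by the Feynman--Kac formula and
the minimal value $c_n$ is found by completing a square. Since the costs increase,
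a minimizer $(\rho,v)$ for the true cost, with value $c$, satisfies
\[
\frac12\int_D|v+\nabla u_n|^2\dd\rho_t\dd t\le c-c_n .
\]
One elementary compactness lemma gives both $c_n\to c$ and the existence of
minimizers. The $u_n$ are already smooth subsolutions, so the absence of a duality
gap needs no further construction.

The ingredients have the following sources. Freezing all populations but one, and
the dual problems, are taken from \cite{DPN}. The closest other work is
\cite[Proposition 3.1]{BC}, which combines the direct method with
Fenchel--Rockafellar duality and Schauder theory, for one population on the torus
and smooth couplings. Our compactness lemma is the whole-space form of the
standard one used there. Completing the square is the classical verification
argument, see \cite[Section 3.7]{CDLL}, and the Hopf--Cole transform is used for
quadratic games in \cite{Gue,DPN}. Increasing approximation of the cost is
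borrowed from the usual proof of Kantorovich duality
\cite[Theorem 1.3]{Vil}; an approximation argument also serves to prove a duality
formula for Fokker--Planck control in \cite{Dau}. In other settings,
\cite{Gra,HS,MPS} show that minimizers of a potential are Nash equilibria, a step
which corresponds here to Proposition \ref{freeze}.

Section \ref{sec:euler} derives \eqref{mfg} from minimality, and Section
\ref{sec:exist} proves existence. With the classical entropy estimate in the
appendix, they make up the whole proof. Section \ref{sec:lip} is a complement on
the Lipschitz bound for $u^i$ stated in the auxiliary Theorem 2.7 of \cite{DPN},
which we never use. We recover it when $g^i$ is Lipschitz and the right-hand side
of \eqref{mfg} is bounded at $t=0$. We also show, in dimension five, that it does
not follow from the assumptions of \cite{DPN} alone.

\section{The Eulerian problem}\label{sec:euler}

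We write $L:=\partial_t+\frac12\Delta$ and $P_t:=e^{t\Delta/2}$, and $B$ is a
standard Brownian motion. Fix $\rho_0$ as in (H1). A pair $(\rho,v)$ is
\emph{admissible} if $\rho$ is a narrowly continuous curve of probability
measures starting at $\rho_0$, and
\[
\kc(\rho,v):=\frac12\int_D|v|^2\dd\rho_t\dd t<+\infty,\qquad
\partial_t\rho-\tfrac12\Delta\rho+\Div(\rho v)=0
\]
in the sense of distributions. Cutting off in space and time, we get
\begin{equation}\label{weak}
\int\phi(t)\dd\rho_t-\int\phi(0)\dd\rho_0
=\int_0^t\!\!\int(L\phi+v\cdot\nabla\phi)\dd\rho_s\dd s,
\qquad \phi\in\C^{1,2}_b([0,t]\times\R^d).
\end{equation}
The Fisher information
\begin{equation}\label{fisher}
I(\mu):=\sup\Big\{\int(2\Div\xi-|\xi|^2)\dd\mu\ :\
\xi\in\C_c^\infty(\R^d;\R^d)\Big\}
\end{equation}
equals $4\|\nabla\sqrt\mu\|_{L^2}^2$ if $\sqrt\mu\in H^1$, and $+\infty$
otherwise. The next lemma is known \cite[Lemma 4.1]{BCDN}, and is proved in the
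appendix. It shows in particular that our admissible curves are those of
\cite{DPN}, where the momentum $m=v\rho$ is used in place of $v$.

\begin{lem}\label{apriori}
If $(\rho,v)$ is admissible, then every $\rho_t$ has a density,
$\int_0^TI(\rho_t)\dd t<+\infty$, and
$\int|x|^2\dd\rho_t\le e^T\big(\int|x|^2\dd\rho_0+Td+2\kc(\rho,v)\big)$.
\end{lem}

\begin{lem}\label{compact}
Let $(\rho^n,v^n)$ be admissible, with $\kc(\rho^n,v^n)$ bounded. There is an
admissible $(\rho,v)$ such that, along a subsequence, $\rho^n_t\to\rho_t$
narrowly for all $t$ and $\kc(\rho,v)\le\lim_n\kc(\rho^n,v^n)$.
\end{lem}
\begin{proof}
The $\rho^n_t$ are tight by the moment bound. By \eqref{weak}, the maps
$t\mapsto\int\varphi\dd\rho^n_t$ are uniformly $\frac12$-H\"older for each
$\varphi\in\C_c^\infty(\R^d)$. The Arzel\`a--Ascoli theorem gives the curve
$\rho$. The measures $v^n\rho^n$ have bounded total variation, so we may assume
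that they converge weakly-$*$ to some $m$, and that $\kc(\rho^n,v^n)\to\kappa$.
The Cauchy--Schwarz inequality passes to the limit:
\[
\Big(\int_D\xi\cdot\dd m\Big)^2\le2\kappa\int_D|\xi|^2\dd\rho_t\dd t,
\qquad\xi\in\C_c(D;\R^d).
\]
By the Riesz theorem $m=v\rho$ with $\kc(\rho,v)\le\kappa$. The equation is
linear in $(\rho,m)$, so it holds in the limit.
\end{proof}

The convolution condition in (H3) enters the proof only through the following
lemma.

\begin{lem}\label{potential}
Let $(\rho,v)$ be admissible and $W=W^{i,j}$. Then $(t,x)\mapsto W*\rho_t(x)$ is
lower semi-continuous, and $\int_0^T\sup_xW*\rho_t(x)\dd t<+\infty$.
\end{lem}
\begin{proof}
The image of $\rho_t$ under $y\mapsto x-y$ is narrowly continuous in $(t,x)$,
which gives the first claim. Condition (H3) is stable under sums and reflections,
so it holds for $W$. Hence $W*\rho_t\in\C_b$ for a.e.\ $t$, by Lemma
\ref{apriori}. For such $t$, let $x_t$ be the first point in a fixed enumeration
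of $\mathbb Q^d$ at which $W*\rho_t>\sup W*\rho_t-1$. The probability density
$\sigma:=\frac1T\int_0^T\rho_t(x_t+\cdot)\dd t$ satisfies
$I(\sigma)\le\frac1T\int_0^TI(\rho_t)\dd t<+\infty$, by \eqref{fisher}. So (H3)
gives
\[
\int_0^TW*\rho_t(x_t)\dd t=T\,W*\sigma(0)<+\infty.\qedhere
\]
\end{proof}

Thus $\jc$ is finite on all admissible $N$-tuples. Given a minimizer
$(\rho^i,v^i)_i$ of \eqref{variational}, set
\begin{equation}\label{fi}
f^i(t,x):=\sum_{j\ne i}W^{i,j}*\rho^j_t(x).
\end{equation}

\begin{prop}\label{freeze}
Among admissible pairs starting at $\rho^i_0$, the pair $(\rho^i,v^i)$ minimizes
$\kc(\rho,v)+\int_Df^i\dd\rho_t\dd t+\int g^i\dd\rho_T$.
\end{prop}
\begin{proof}
Fix the other $N-1$ pairs. Since $W^{i,j}=W^{j,i}$ is even, this functional
differs from $\jc$ by a finite constant.
\end{proof}

\subsection{The problem of a single population}

Let $g\in\C_b(\R^d)$, and let $f:D\to[0,+\infty]$ be lower semi-continuous with
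$h(t):=\sup_xf(t,x)$ in $L^1(0,T)$. We minimize
\[
\boxed{\fc(\rho,v):=\kc(\rho,v)+\int_Df\dd\rho_t\dd t+\int g\dd\rho_T}
\]
over admissible pairs. Define $u:=-\log z$, where
\begin{equation}\label{FK}
z(t,x):=\mathbb E\exp\Big(-g(x+B_{T-t})-\int_t^Tf(s,x+B_{s-t})\dd s\Big).
\end{equation}

\begin{thm}\label{single}
We have $u\in\C_b(D)$, $\nabla u\in L^2_{\mathrm{loc}}((0,T)\times\R^d)$, and
\begin{equation}\label{HJ}
-Lu+\tfrac12|\nabla u|^2=f\ \text{ in the sense of distributions},\qquad u(T)=g.
\end{equation}
The minimum of $\fc$ is $c:=\int u(0)\dd\rho_0$, and every minimizer $(\rho,v)$
satisfies $v=-\nabla u$ almost everywhere for $\rho_t\dd t$.
\end{thm}

\begin{proof}
\emph{Step 1: smooth costs.} Choose $f_n\uparrow f$ and $g_n\uparrow g$
pointwise, each bounded with bounded derivatives of all orders.\footnote{The
functions $\tilde f_n(p)=\inf_{q\in D}\{\min(f(q),n)+n|p-q|\}$ are bounded and
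Lipschitz on $\R^{1+d}$, and increase to $f$ on $D$. Mollify
$\tilde f_n-3\cdot2^{-n}$ with uniform error at most $2^{-n}$. Do the same for
$g$.} Define $\fc_n$, $z_n$, $u_n$ from these data. By the Feynman--Kac formula,
$z_n$ is the bounded classical solution of $Lz_n=f_nz_n$, $z_n(T)=e^{-g_n}$. Its
derivatives are bounded, as one sees by differentiating \eqref{FK} in $x$ and
using the equation. Since $f_1\le f_n\le h$ and $g_1\le g_n\le g$, the functions
$u_n$ are bounded uniformly in $n$, and $u_n\uparrow u$. Thus
$c_n:=\int u_n(0)\dd\rho_0$ increases to $c$.

The chain rule gives $-Lu_n+\frac12|\nabla u_n|^2=f_n$. With $\phi=u_n$, formula
\eqref{weak} therefore reads
\begin{equation}\label{square}
\fc_n(\rho,v)=c_n+\frac12\int_D|v+\nabla u_n|^2\dd\rho_t\dd t
\qquad\text{for all admissible }(\rho,v).
\end{equation}
The field $v^n:=-\nabla u_n$ is bounded and Lipschitz. Let $\rho^n_t$ be the law
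of the solution of $\mathrm dX_t=v^n(t,X_t)\dd t+\mathrm dB_t$, $X_0\sim\rho_0$.
By It\^o's formula $(\rho^n,v^n)$ is admissible, so
$\min\fc_n=\fc_n(\rho^n,v^n)=c_n$.

\emph{Step 2: convergence of the minima.} From $\fc\ge\fc_n$ we get
$\inf\fc\ge c$. Next, $\fc_k(\rho^n,v^n)\le c_n\le c$ for $k\le n$. The case
$k=1$ bounds $\kc(\rho^n,v^n)$, so Lemma \ref{compact} provides a limit pair. At
this pair $\fc_k\le c$ for every $k$, hence $\fc\le c$ by monotone convergence.
So $\min\fc=c$. For any minimizer $(\rho,v)$, \eqref{square} now gives
\begin{equation}\label{key}
\frac12\int_D|v+\nabla u_n|^2\dd\rho_t\dd t=\fc_n(\rho,v)-c_n\le c-c_n\to0 .
\end{equation}

\emph{Step 3: the limit of $u_n$.} We have $|f_nz_n|\le C(1+h(t))$. By dominated
convergence $Lz=fz$ in the sense of distributions, and Duhamel's formula for $z_n$
becomes
\begin{equation}\label{duhamel}
z(t)=P_{T-t}e^{-g}-\int_t^TP_{s-t}\big(f(s)z(s)\big)\dd s .
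\end{equation}
The integrand is bounded by $Ch(s)$ and is continuous in $(t,x)$ for $t<s$. Hence
$z$ and $u$ are continuous. For $w=z_n-z_k$ we have
$|\nabla w|^2=L(w^2)-2wLw$. So, for $0\le\chi\in\C_c^\infty((0,T)\times\R^d)$,
\[
\int_D\chi|\nabla w|^2
=\int_Dw^2\big(\tfrac12\Delta\chi-\partial_t\chi\big)
-2\int_D\chi\,w\,(f_nz_n-f_kz_k),
\]
which tends to $0$ as $n,k\to\infty$ by dominated convergence. Since the $z_n$
are uniformly bounded away from $0$, the gradients $\nabla u_n=-\nabla z_n/z_n$
converge in $L^2_{\mathrm{loc}}$, necessarily to $\nabla u$. This proves
\eqref{HJ}. A subsequence converges Lebesgue-a.e., hence $\rho_t\dd t$-a.e.\ by
Lemma \ref{apriori}, and \eqref{key} gives $v=-\nabla u$.
\end{proof}

This is already enough to solve \eqref{mfg}. To obtain the statement in the form
given in \cite{DPN}, we identify $u$ through their dual problem
\begin{equation}\label{dual}
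\sup\Big\{\int\phi(0)\dd\rho_0\ :\ \phi\in\C^{1,2}_b(D),\
-L\phi+\tfrac12|\nabla\phi|^2\le f,\ \phi(T)\le g\Big\}.
\end{equation}
The supremum need not be attained. They relax it to the larger class $\A$ of all
$\phi:D\to\R$ such that $e^{-\phi}\in\C_b(D)$, $Le^{-\phi}\le fe^{-\phi}$ in the
sense of distributions, and $\phi(T)\le g$.

\begin{prop}\label{dualmax}
The function $u$ is the unique maximizer of $\int\phi(0)\dd\rho_0$ over $\A$, and
the value of \eqref{dual} is $c$. In particular, any maximizer of \eqref{dual}
equals $u$.
\end{prop}
\begin{proof}
We know that $u\in\A$, and that the $u_n$ are competitors in \eqref{dual} with
values $c_n\to c$. Let $\phi\in\A$ and $w:=(e^{-\phi}-z)\exp\int_t^Th$. Then
$w\in\C_b(D)$, $w(T)\ge0$ and $Lw\le-(h-f)w$. Testing with the heat kernel gives
\[
w(t)\ge P_{\tau-t}w(\tau)+\int_t^\tau P_{s-t}\big((h(s)-f(s))w(s)\big)\dd s,
\qquad0\le t\le\tau\le T .
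\]
Here $0\le h-f\le h$. Taking $\tau=T$, we get
$\|w^-(t)\|_\infty\le\int_t^Th(s)\|w^-(s)\|_\infty\dd s$. By Gronwall's lemma
$w\ge0$, that is, $\phi\le u$. Taking $t=0$, we then get $w(0)\ge P_\tau w(\tau)$.
If $\int\phi(0)\dd\rho_0=c$, then $w(0)$ vanishes at some point. As the heat
kernel is positive, $w(\tau)=0$ for all $\tau>0$, and $\phi=u$.
\end{proof}

We can now return to $N$ populations.

\begin{thm}\label{main}
Assume \textup{(H1)--(H3)}, and let $(\rho^i,v^i)_i$ be any minimizer of
\eqref{variational}. For each $i$, the relaxed dual problem with data $f^i$,
$g^i$, $\rho_0^i$ has a unique maximizer $u^i$, given by \eqref{FK}, and has the
same value as \eqref{dual}. Moreover $u^i\in\C_b(D)$,
$\nabla u^i\in L^2_{\mathrm{loc}}((0,T)\times\R^d)$,
\[
v^i=-\nabla u^i\qquad\rho^i_t\dd t\text{-a.e.},
\]
and $(\rho^1,\dots,\rho^N,u^1,\dots,u^N)$ solves \eqref{mfg} in the sense of
distributions.
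\end{thm}
\begin{proof}
By Lemma \ref{potential}, $f^i$ satisfies the hypotheses of this subsection. By
Proposition \ref{freeze}, $(\rho^i,v^i)$ minimizes the corresponding $\fc$.
Theorem \ref{single} gives the first equation of \eqref{mfg} and
$v^i=-\nabla u^i$, which turns the constraint into the second equation. The claims
on the dual problem are Proposition \ref{dualmax}.
\end{proof}

\section{Existence of minimizers}\label{sec:exist}

The authors of \cite{DPN} remark that they know no treatment of
\eqref{variational} by the direct method. Lemma \ref{compact} provides one.

\begin{thm}\label{existence}
Under \textup{(H1)--(H3)}, the infimum in \eqref{variational} is finite and
attained. Consequently \eqref{mfg} has a weak solution, in the sense of Theorem
\ref{main}.
\end{thm}
\begin{proof}
The pairs $(P_t\rho^i_0,0)$ are admissible, and have finite cost by Lemma
\ref{potential}. Since $\jc\ge\sum_i(\kc(\rho^i,v^i)-\|g^i\|_\infty)$, Lemma
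\ref{compact} applies to each component of a minimizing sequence. Along the
resulting subsequence the kinetic terms are lower semi-continuous and the final
costs converge. For each $t$ the products $\rho^i_t\otimes\rho^j_t$ converge
narrowly, and $W^{i,j}(x-y)$ is nonnegative and lower semi-continuous. By Fatou's
lemma in $t$, the interaction terms are lower semi-continuous too. So the limit is
a minimizer.
\end{proof}

\begin{rmk}
The same proofs apply on the torus, with periodic test functions and periodized
kernels. No moment bound is needed there.
\end{rmk}

\section{Lipschitz regularity}\label{sec:lip}

The argument of \cite{DPN} treats $f^i$ as bounded, and deduces that
$\nabla u^i$ is bounded. We show here that the boundedness of $f^i$ can be read
off from $f^i(0)=\sum_{j\ne i}W^{i,j}*\rho^j_0$, which depends only on the data.
We write $a\asymp b$ for $C^{-1}b\le a\le Cb$.

\begin{prop}\label{lip}
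In the setting of Theorem \ref{main}, $\rho^i_t\asymp P_t\rho^i_0$ and
$f^i(t)\asymp P_tf^i(0)$, uniformly in $t\in[0,T]$. If $f^i(0)$ is bounded and
$g^i$ is Lipschitz, then $u^i$ is Lipschitz in $x$, uniformly in $t\in[0,T]$.
\end{prop}
\begin{proof}
Drop the index $i$. Fix $t$ and $0\le\varphi\in\C_c^\infty(\R^d)$, and put
$\theta_n(s):=e^{u_n(s)}P_{t-s}\varphi$. Then
\[
L\theta_n+v\cdot\nabla\theta_n=-f_n\theta_n+(v+\nabla u_n)\cdot\nabla\theta_n,
\qquad|\nabla\theta_n|\le C(1+|\nabla u_n|).
\]
Insert $\theta_n$ in \eqref{weak} and let $n\to\infty$. The last term disappears
by \eqref{key}. So $a(s):=\int e^{u(s)}P_{t-s}\varphi\dd\rho_s$ is absolutely
continuous with $-ha\le a'\le0$, and $a(t)\asymp a(0)$. Since $u$ is bounded, this
means $\rho_t\asymp P_t\rho_0$. The bound on $f^i$ follows from \eqref{fi}. The
last claim follows from \eqref{duhamel} and
$\|\nabla P_s\psi\|_\infty\le Cs^{-1/2}\|\psi\|_\infty$.
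\end{proof}

For instance, $f^i(0)$ is bounded if the initial densities are bounded, as in
\cite{DPN}, and the potentials lie in $L^1+L^\infty$. This covers bounded
potentials and the Coulomb potential in $\R^3$. The condition cannot simply be
dropped.

\begin{prop}
Let $d=5$, $N=2$ and $g^1=g^2=0$. There are data satisfying \textup{(H1)--(H3)},
with $\rho^1_0=\rho^2_0$ Lipschitz and vanishing at infinity, such that $f^i$ and
$\nabla u^i$ are unbounded for every minimizer.
\end{prop}
\begin{proof}
For $k\ge3$ let $r=2^{-k}$ and $\Lambda_k=r^{3/5}\mathbb Z^5$. Using open balls,
define
\[
W_k:=r^{-2}\sum_{a\in\Lambda_k}\mathbf 1_{B(a,r)},\qquad
\sigma_k(x):=\sum_{a\in\Lambda_k,\ |a|\le r^{-3/7}}(r-|x-a|)_+ .
\]
Take $V^{1,2}=V^{2,1}=W/2$ with $W=\sum_kk^{-2}W_k$, and let $\rho_0^1=\rho_0^2$
be proportional to $\sum_kk^{-2}\sigma_k$. Each $\sigma_k$ is $1$-Lipschitz,
compactly supported and at most $r$. Its mass is $\asymp r^{6/7}$ and its second
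moment is at most $C$. So the initial data are as required.

Let $Q$ be the lattice cube centered at $a\in\Lambda_k$, which has volume $r^3$,
and let $\bar\psi$ be the mean of $\psi\in H^1$ on $Q$. The H\"older and
Sobolev--Poincar\'e inequalities give
\[
r^{-2}\int_{B(a,r)}\psi^2\le C\|\psi-\bar\psi\|^2_{L^{10/3}(Q)}+Cr^3\bar\psi^2
\le C\|\psi\|_{H^1(Q)}^2 .
\]
Summing, $\psi\mapsto\sqrt W\psi$ is bounded from $H^1$ to $L^2$. Translations
are continuous in $H^1$, so (H3) holds.

Drop the index $i$, and let $M(t):=\sup_xP_tf(0)=\sup_xW*P_t\rho_0$. This is
non-increasing, and finite for $t>0$ by (H3). A fixed fraction of the mass of
$P_{r^2}\sigma_k$ lies in the balls $B(a,r)$, so
$M(r^2)\ge C^{-1}k^{-4}r^{-8/7}$. Hence $\mu(t):=\sqrt t\,M(t)$ is unbounded near
$0$, and $f$ is unbounded by Proposition \ref{lip}.

Suppose that $\nabla u$ is bounded. Then $G:=P_tz(t)-z(0)$ is Lipschitz,
uniformly in $t\in(0,T]$. By \eqref{duhamel} and Proposition \ref{lip},
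$G\asymp\int_0^tP_{2s}f(0)\dd s$. As kernels, $P_{2s}\ge2^{-5/2}P_t$ for
$t\le2s\le2t$. So for every $A\ge1$, with $C$ independent of $A$ and $t$,
\[
C^{-1}tM(t)\le\sup G\le\sup P_{A^2t}G+CA\sqrt t\le CtM(A^2t)+CA\sqrt t .
\]
For a large fixed $A$ this gives $\mu(t)\le\frac12\mu(A^2t)+C'$ on $(0,T]$.
Iterating until the argument falls in $(T,A^2T]$, we find that $\mu$ is bounded on
$(0,T]$, a contradiction.
\end{proof}

\appendix
\section{Entropy and Fisher information}

We prove Lemma \ref{apriori} by the usual entropy dissipation argument, as in
\cite[Lemma 4.1]{BCDN}.

The function $\phi=|x|^2/(1+\delta|x|^2)$ satisfies $\frac12\Delta\phi\le d$ and
$v\cdot\nabla\phi\le|v|^2+\phi$. The moment bound follows from \eqref{weak} and
Gronwall's lemma, on letting $\delta\downarrow0$.

For $0<\eps\le1$, let $\eta$ be the probability density proportional to
$\exp(-\sqrt{1+|x/\eps|^2})$. Set $q_t=\eta*\rho_t$ and $b_t=\eta*(v_t\rho_t)$, so
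that $\partial_tq=\frac12\Delta q-\Div b$. We have
$|\nabla\eta|+|\nabla^2\eta|\le C_\eps\eta$. Together with the moment bound, this
gives $|\nabla q|+|\nabla^2q|\le C_\eps q$ and $|\log q|\le C_\eps(1+|x|)$, and
shows that $(1+|x|)(q+|b|+|\Div b|)$ is integrable on $D$. We may therefore
differentiate the entropy and integrate by parts:
\[
\frac{\mathrm d}{\mathrm dt}\en(q_t)
=-\frac12I(q_t)+\int\frac{b_t\cdot\nabla q_t}{q_t}\dd x
\le-\frac14I(q_t)+\int\frac{|b_t|^2}{q_t}\dd x .
\]
By Jensen's inequality, $|b_t|^2/q_t\le\eta*(|v_t|^2\rho_t)$ and
$\en(q_0)\le\en(\rho_0)$. Hence
\[
\Big(\en(q_t)+\pi\int|x|^2q_t\dd x\Big)+\frac14\int_0^tI(q_s)\dd s\le C,
\]
with $C$ independent of $\eps$ and $t$. The bracket is the relative entropy of
$q_t$ with respect to the Gaussian $e^{-\pi|x|^2}\mathrm dx$. It is nonnegative
and narrowly lower semi-continuous \cite[Lemma 9.4.3]{AGS}, and so is $I$ by
\eqref{fisher}. Letting $\eps\downarrow0$, we find that every $\rho_t$ has finite
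relative entropy, hence a density, and that $\int_0^TI(\rho_t)\dd t\le4C$.
\qed

\end{document}
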